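\documentclass[10pt]{article}
\usepackage[a4paper,left=1in,right=1in,top=0.8in,bottom=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\Lip}{\operatorname{Lip}}

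\begin{document}

\title{Numerical approximation of separable McKean-Vlasov FBSDEs\\ without monotonicity via global minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a globally convergent randomized algorithm for McKean-Vlasov forward-backward SDEs on any fixed horizon, with no monotonicity, smallness or uniqueness assumption. The noise is an additive Brownian motion, the Hamiltonian is quadratic or else smooth and Lipschitz, and the coefficients depend smoothly on the law through the means of $K$ bounded regular functions. We show that the fixed-point equation for these means is exactly equivalent to a smooth finite-dimensional equation, whose size is bounded independently of $K$ and of the state dimension $d$. For every $\delta>0$, the algorithm finds a curve with residual at most $\eps$, and encloses all solutions, after solving $O(\eps^{-\delta})$ decoupled problems. Its expected total cost is at most $Cd^3K\eps^{-2-\delta}$. Here $C$ depends only on $\delta$, the horizon and bounds on the coefficients and their derivatives, which in the Lipschitz case include the sum of the coordinatewise Lipschitz constants. Within this class, we obtain at the same cost $\eps$-Nash equilibria of non-monotone mean-field games and the global optimal value of non-convex mean-field control problems. The exponent $2$ cannot be lowered, and for control problems $C$ must grow at least exponentially with the bounds.
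\end{abstract}

\section{Introduction}

In this work, we prove that a class of McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs) can be solved at almost the Monte Carlo rate, even when they have many solutions and fixed-point iterations fail. The unknown is the curve of moments $\bar\gamma(t)=\E[\varphi(X_t)]\in\R^K$ through which the law enters the coefficients. We show that all but a bounded number of its degrees of freedom are determined by a contraction, and we minimize globally over the remaining ones.

Our starting point is the particle-free method of Agarwal, Amato, Pagliarani and dos Reis \cite{AAPR} for forward equations with separable coefficients. They freeze a curve $\gamma$ in the coefficients, call $\Psi(\gamma)$ the resulting curve of moments, and minimize the residual $\|\gamma-\Psi(\gamma)\|$ by stochastic gradient descent over a finite-dimensional space of functions of time. The problem is non-convex, and their convergence theorem concerns stationary points. Their method was inspired by learning algorithms for mean-field games and control \cite{CL}, which lead to forward-backward equations. There a particle system cannot simply be run forward in time, and the residual can have local minima that are not solutions (Example \ref{ex:bad}). We ask whether it can nevertheless be minimized globally at a reasonable cost.

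Solutions of MV-FBSDEs exist in great generality by Schauder's theorem \cite{CD}, but convergence results for algorithms need more structure. The scheme of \cite{CCD} works on any horizon provided there is a regular decoupling field, which forces uniqueness. Iterative schemes are available for potential games \cite{CH} and submodular games \cite{DFFN}. The recent rates in \cite{BEVZ,ABS} assume forms of monotonicity. The works \cite{Light,DLT} exploit low-dimensional interactions in stationary problems, where the unknown aggregate is finite-dimensional from the outset. For mean-field control, \cite{CL} estimates the error of a parametrization, which leaves a non-convex optimization problem to be solved. In the negative direction, general finite-state mean-field games are PPAD-complete \cite{YGH}. We know of no earlier polynomial complexity bound, in the accuracy and the dimension, for time-dependent diffusion games without such structure, or for the global optimum of non-convex mean-field control.

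We consider the system
\begin{equation}\label{eq:fbsde}
\begin{cases}
\dd X_t=B(t,X_t,\bar\gamma(t),Y_t,Z_t)\,\dd t+\dd W_t, & X_0=\xi,\\
\dd Y_t=-H(t,X_t,\bar\gamma(t),Y_t,Z_t)\,\dd t+Z_t\cdot\dd X_t, & Y_T=g(X_T,\bar\gamma(T)),\\
\bar\gamma(t)=\E[\varphi(X_t)],
\end{cases}
\end{equation}
with $X$ in $\R^d$ and $Y$ scalar. The functions $B$ and $H$ are smooth in their last three arguments and only measurable in $(t,x)$, and $H$ is Lipschitz or quadratic. Under the precise conditions of Assumption \ref{ass:main}, our results are the following.
\begin{enumerate}
\item System \eqref{eq:fbsde} is equivalent, with no approximation error, to a smooth equation in $\R^p$, where $p$ is bounded independently of $d$ and $K$ (Theorem \ref{th:reduction}).
\item Solving $O(\eps^{-\delta})$ problems with a frozen curve suffices to reach residual $\eps$, to enclose all solutions and to optimize over them. The constant does not depend on $d$ or $K$ (Theorem \ref{th:main}).
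\item With Monte Carlo solves, the expected total cost is $O(d^3K\eps^{-2-\delta})$. For quadratic $H$ the constant is independent of $d$ and $K$. For Lipschitz $H$ it depends on $d$ only through the sum of the coordinatewise Lipschitz constants (Theorem \ref{th:cost}).
\end{enumerate}
For games this gives $\eps$-Nash equilibria. For control problems it gives the global optimal value up to a true error $\eps$. With quadratic control cost, non-separable convolution couplings whose spectral measure has a bounded fourth moment are covered at cost $O(d^3\eps^{-4-\delta})$. These are complexity results. The constants are very large, unavoidably so for strong interactions (Proposition \ref{prop:lower}), and we report no numerical experiments.

The proof rests on two sources of compactness. The first is the time-regularity of the moments, which \cite[Proposition 2.9]{AAPR} uses to control a projection error and which we apply to the \emph{differences} $\Psi(\gamma)-\Psi(\gamma')$. The second is that all frozen dynamics have square integrable densities with respect to one reference law. The moments can therefore react strongly only along the leading eigenvectors of a matrix of bounded trace. The elimination of the other directions is the Lyapunov-Schmidt method in the global form of Cesari \cite{Cesari}. Searching over a few dominant directions is familiar from dense optimization and Ising models \cite{FK,KLR}, and interpolation is a classical tool in smooth global optimization \cite{Novak}. Our solver for the frozen problem combines multilevel Picard iteration \cite{HJK}, randomized levels \cite{RG} and parametrix weights \cite{BK,HTT}. We prove the versions we need.

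Section \ref{sec:setting} contains the setting and the exact reduction. The algorithm and its convergence are in Section \ref{sec:algo}. Section \ref{sec:appl} treats games, control and lower bounds. The estimates on the frozen problem and the Monte Carlo analysis are in the Appendix. Table \ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$|\cdot|$ & Euclidean norm, and the induced norm of linear and multilinear maps\\
$\cC$, $\|\cdot\|$ & $C([0,T],\R^K)$ and its supremum norm\\
$BL$ & Bounded Lipschitz functions on $\R^d$, with norm $\sup|g|+\Lip(g)$\\
$P_t$, $D_t$ & Heat semigroup generated by $\frac12\Delta$, and $D_th=(P_th,\nabla P_th)$\\
$\bar X$ & Reference process $\bar X_t=\xi+W_t$\\
$\Psi$, $U$, $F$, $\cS$ & Moment map, initial value, residual and solution set, see \eqref{eq:Psi}, \eqref{eq:F}\\
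$\cL$, $\cR$, $\Pi$ & Lifting, restriction and projection, see \eqref{eq:lift}\\
$\Gamma$, $r$ & Nonlinear lifting and reduced residual, see \eqref{eq:Gamma}\\
\hline
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\section{McKean-Vlasov FBSDEs with separable coefficients}\label{sec:setting}

Fix $T>0$. In \eqref{eq:fbsde}, $W$ is a $d$-dimensional Brownian motion and $\xi$ is independent of $W$, with an arbitrary law. By a solution we mean a weak solution with $(Y,Z)$ bounded. We write $c\in\R^K$ for the moment variable and $v=(y,z)\in\R^{1+d}$. All coefficients are Borel measurable.

\begin{assumption}\label{ass:main}
There are constants $1\le R=R_0\le R_1\le\cdots$ such that the following hold.
\begin{itemize}
\item[(i)] $\varphi\in C^2(\R^d,\R^K)$ and $|\varphi|,|\nabla\varphi|,|\Delta\varphi|\le R$.
\item[(ii)] $c\mapsto g(\cdot,c)$ is a smooth map into $BL$, with $m$-th derivative bounded by $R_m$ for all $m\ge0$.
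\item[(iii)] One of the following two cases holds.
\begin{itemize}
\item[(L)] $|B|\le R$ and $|H(t,x,c,0)|\le R$. Both functions are smooth in $(c,v)$, with derivatives of order $m\ge1$ bounded by $R_m$.
\item[(Q)] $B=-z$ and $H=f(t,x,c)-\frac12|z|^2$, where $f$ is smooth in $c$ and $|\partial_c^mf|\le R_m$ for all $m\ge0$.
\end{itemize}
\end{itemize}
\end{assumption}

A constant is called \emph{structural} if it depends only on $T$, on $(R_m)_{m\ge0}$ and, where these appear, on $\delta$ or an order of differentiation. In particular it does not depend on $d$, $K$, $\eps$ or the law of $\xi$. Unless stated otherwise, $C$ denotes a structural constant.

\begin{remark}
Only values $|c|\le R+1$ matter for solutions and for curves with residual at most $1$. Coefficients that grow in $c$ can therefore be composed with a smooth radial cutoff, whose derivatives have bounds independent of $K$. This covers coefficients linear in $c$, as in \cite{AAPR}.
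\end{remark}

\subsection{Fixed-point equation for $\bar\gamma$}

A \emph{control} consists of a filtered probability space, a Brownian motion $W$ on it, an initial state $X_0$ distributed as $\xi$, and a progressively measurable $\R^d$-valued process $\alpha$ with $\E\int_0^T|\alpha_t|^2\dd t<\infty$. Its state satisfies $\dd X_t=\alpha_t\dd t+\dd W_t$. For a bounded Borel drift $b$, put
\[
\mathcal E(b)=\exp\Big(\int_0^Tb(t,\bar X_t)\cdot\dd W_t-\frac12\int_0^T|b(t,\bar X_t)|^2\dd t\Big).
\]
Under $\mathcal E(b)\,\dd\mathbb P$, the process $\bar X$ is the unique weak solution of the SDE with drift $b$.

\begin{proposition}\label{prop:frozen}
Let Assumption \ref{ass:main} hold. For each $\gamma\in\cC$ there is a bounded Borel map $v^\gamma=(u^\gamma,z^\gamma)$ on $[0,T)\times\R^d$ such that, for every control and every $t<T$,
\begin{equation}\label{eq:ito}
u^\gamma(t,X_t)=g(X_T,\gamma(T))+\int_t^TH\big(s,X_s,\gamma(s),v^\gamma(s,X_s)\big)\dd s-\int_t^Tz^\gamma(s,X_s)\cdot\dd X_s .
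\end{equation}
Set $b^\gamma(t,x)=B(t,x,\gamma(t),v^\gamma(t,x))$, $\rho^\gamma=\mathcal E(b^\gamma)$ and
\begin{equation}\label{eq:Psi}
\Psi(\gamma)(t)=\E[\varphi(\bar X_t)\rho^\gamma],\qquad U(\gamma)=\E[u^\gamma(0,\xi)].
\end{equation}
Then $|v^\gamma|+|b^\gamma|\le C$ and $\|\Psi(\gamma)\|\le R$. The maps $\Psi:\cC\to\cC$ and $U:\cC\to\R$ are smooth, and each of their derivatives is bounded by a structural constant. Moreover, there is a structural $\Lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
\Lip\big(\Psi(\gamma)\big)\le\Lambda,\qquad
\Lip\big(\Psi(\gamma)-\Psi(\gamma')\big)\le\Lambda\|\gamma-\gamma'\|,\qquad
\|\rho^\gamma-\rho^{\gamma'}\|_{L^2}\le\Lambda\|\gamma-\gamma'\|,
\end{equation}
where the Lipschitz constants are taken with respect to time.
\end{proposition}

The proof is in Appendix \ref{app:frozen}. We define
\begin{equation}\label{eq:F}
F(\gamma)=\|\gamma-\Psi(\gamma)\|,\qquad \cS=\{\gamma\in\cC:F(\gamma)=0\}.
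\end{equation}
The set $\cS$ is exactly the set of moment curves of solutions of \eqref{eq:fbsde}. If $\gamma\in\cS$, take $X$ with drift $b^\gamma$ and $(Y_t,Z_t)=v^\gamma(t,X_t)$. Conversely, consider a solution with curve $\gamma$. By \eqref{eq:ito}, both $(Y,Z)$ and $v^\gamma(\cdot,X)$ are bounded solutions of one BSDE whose driver is Lipschitz on bounded sets. They coincide, so $X$ has drift $b^\gamma$ and $\gamma\in\cS$.

\begin{example}\label{ex:bad}
Take $d=K=T=1$, $\xi=0$, $\varphi=\sin$, and case (Q) with $f=0$ and $g(x,c)=-\theta(c)\sin x$. Let $\kappa(s)=\log\E[e^{s\sin W_1}]$, so that $\kappa'$ is a diffeomorphism from $\R$ onto $(-1,1)$. By \eqref{eq:ito} with $\alpha=0$, the density $\rho^\gamma$ is proportional to $e^{-g(W_1,\gamma(1))}$. Hence $\Psi(\gamma)=\Psi_c$ depends only on $c=\gamma(1)$, and $\Psi_c(1)=\Theta(c)$ with $\Theta=\kappa'\circ\theta$. Every smooth compactly supported $\Theta:\R\to(-1,1)$ arises in this way.

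Solutions correspond to fixed points of $\Theta$, so they may be degenerate or form a continuum. Also $F(\gamma)\ge|c-\Theta(c)|$, with equality for $\gamma=\Psi_c+c-\Theta(c)$. Each positive local minimum of $|c-\Theta(c)|$ thus gives a local minimum of $F$ that is not a solution.
\end{example}

\subsection{Exact reduction to a finite dimensional domain}\label{sec:reduction}

Put
\[
n=\lceil2\Lambda T\rceil,\qquad t_i=iT/n\quad(0\le i\le n),\qquad N_0=\lceil20(n+1)(4\Lambda R)^4\rceil .
\]
Sample $N_0$ independent copies $\bar X^k$ of $\bar X$ at the times $t_i$. Let $V\subset\R^K$ be the span of all the vectors $\varphi(\bar X^k_{t_i})$, and let $\pi_V$ be the orthogonal projection onto it. An orthonormal basis of $V$ identifies $V^{n+1}$ with $\R^p$, where
\[
p\le p_0:=(n+1)^2N_0 .
\]
The number $p_0$ is structural. With $e_0,\dots,e_n$ the piecewise linear hat functions of the grid $(t_i)$, define
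\begin{equation}\label{eq:lift}
\cL a=\sum_{i=0}^na_ie_i\quad(a\in V^{n+1}),\qquad \cR\gamma=\big(\pi_V\gamma(t_i)\big)_{i=0}^n,\qquad \Pi=\cL\cR .
\end{equation}
Note that $\|\cL a\|\le|a|$ and $\|\Pi\gamma\|\le\|\gamma\|$.

\begin{lemma}\label{lem:contraction}
Let Assumption \ref{ass:main} hold. With probability at least $19/20$ over the choice of $V$,
\begin{equation}\label{eq:contraction}
\big\|(I-\Pi)\big(\Psi(\gamma)-\Psi(\gamma')\big)\big\|\le\tfrac12\|\gamma-\gamma'\|\qquad\text{for all }\gamma,\gamma'\in\cC .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma_i=\E[\varphi(\bar X_{t_i})\varphi(\bar X_{t_i})^\top]$, and let $\hat\Sigma_i$ be its empirical counterpart. The Hilbert-Schmidt norm of $\varphi\varphi^\top$ is at most $R^2$, so $\E\|\Sigma_i-\hat\Sigma_i\|_{HS}^2\le R^4/N_0$. By Chebyshev's inequality, with probability at least $19/20$ we have $|\Sigma_i-\hat\Sigma_i|\le(4\Lambda)^{-2}$ for all $i$. Fix such a sample and let $\phi=\Psi(\gamma)-\Psi(\gamma')$.

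A unit vector $w\perp V$ satisfies $w^\top\hat\Sigma_iw=0$. By \eqref{eq:Psi}, the Cauchy-Schwarz inequality and \eqref{eq:Lambda},
\[
|w\cdot\phi(t_i)|\le(w^\top\Sigma_iw)^{1/2}\,\|\rho^\gamma-\rho^{\gamma'}\|_{L^2}\le\tfrac14\|\gamma-\gamma'\| .
\]
Now write
\[
(I-\Pi)\phi=\Big(\phi-\sum_i\phi(t_i)e_i\Big)+\sum_i(I-\pi_V)\phi(t_i)\,e_i .
\]
The second term has norm at most $\frac14\|\gamma-\gamma'\|$ by the preceding bound. The first has norm at most $\frac{T}{2n}\Lip(\phi)\le\frac14\|\gamma-\gamma'\|$.
\end{proof}

\begin{theorem}\label{th:reduction}
Let Assumption \ref{ass:main} and \eqref{eq:contraction} hold. The equations
\begin{equation}\label{eq:Gamma}
\Gamma(a)=\cL a+(I-\Pi)\Psi(\Gamma(a)),\qquad r(a)=a-\cR\Psi(\Gamma(a))
\end{equation}
define smooth maps $\Gamma:\R^p\to\cC$ and $r:\R^p\to\R^p$. On the cube $\cQ=[-R,R]^p$, these maps and each of their derivatives are bounded by structural constants, and
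\begin{equation}\label{eq:exact}
\Gamma(a)-\Psi(\Gamma(a))=\cL r(a).
\end{equation}
The map $\Gamma$ is a bijection from $\{a\in\cQ:r(a)=0\}$ onto $\cS$. In particular $\cS$ is non-empty and compact.
\end{theorem}

\begin{proof}
Existence, uniqueness and smoothness of $\Gamma$, together with the bounds, follow from \eqref{eq:contraction}, Proposition \ref{prop:frozen} and Lemma \ref{lem:ucp}. Subtracting $\Psi(\Gamma(a))$ from the first equation in \eqref{eq:Gamma} gives \eqref{eq:exact}, so zeros of $r$ yield solutions. Since $\cR\cL=I$, we have $\cR\Gamma(a)=a$, so $\Gamma$ is injective.

If $\gamma\in\cS$, then $a=\cR\gamma$ lies in $\cQ$ and $\gamma=\cL a+(I-\Pi)\Psi(\gamma)$. Thus $\gamma=\Gamma(a)$ and $r(a)=0$. Finally, $\cR\Psi\circ\Gamma$ maps $\cQ$ continuously into itself, so $r$ has a zero by Brouwer's theorem.
\end{proof}

A linear ansatz $\gamma=\cL a$, as in \cite{AAPR}, needs more parameters as $\eps$ decreases, and exhaustive search over them is not polynomial in $1/\eps$. The curved family $\Gamma(\cQ)$ has fixed dimension and contains every solution.

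\section{Global minimization for MV-FBSDEs}\label{sec:algo}

\subsection{Some preliminaries}

Since there may be many solutions, we select among them by a criterion
\begin{equation}\label{eq:J}
J(\gamma)=U(\gamma)+\int_0^Tj_0(\gamma(t))\,\dd t+j_1(\gamma(T)),
\end{equation}
where $j_0,j_1:\R^K\to\R$ are smooth, with $m$-th derivatives bounded by $R_m$ for all $m\ge0$.

For $\eta\in(0,1)$, the \emph{fine grid} is the uniform grid of $[0,T]$ with $n\lceil1/\eta\rceil$ intervals. All curves stored by the algorithm are piecewise linear on it. A \emph{decoupled solve of accuracy $\eta$} takes such a curve $\gamma$ and returns such a curve $\hat\Psi(\gamma)$ and a number $\hat U(\gamma)$ with
\[
\|\hat\Psi(\gamma)-\Psi(\gamma)\|\le\eta,\qquad|\hat U(\gamma)-U(\gamma)|\le\eta .
\]
In a game, this amounts to computing one best response and the moments it generates.

We count cost in the real-number model. Arithmetic operations, comparisons, integer parts, elementary functions and scalar uniform or Gaussian draws have unit cost. One sample of $\xi$, or one evaluation of $B,H,f,g,j_0,j_1,\varphi,\nabla\varphi$ or $\Delta\varphi$, costs $O(dK)$. The algorithm knows $T$ and the bounds on the coefficients.

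We use the Tarski-Seidenberg theorem \cite{BPR}: the projection of a semialgebraic set is semialgebraic, and a description of it can be computed. Fix $p$ and a bound on the degree. For polynomial maps $\hat r:\R^p\to\R^p$ and $\hat J:\R^p\to\R$, a closed box $\cQ'$ and numbers $s,s'$, consider the question
\begin{equation}\label{eq:test}
\text{is there }a\in\cQ'\text{ with }|\hat r(a)|\le s'\text{ and }\hat J(a)\le s\,?
\end{equation}
By that theorem, the answer is a fixed Boolean combination of polynomial inequalities in $s$, $s'$, the corners of $\cQ'$ and the coefficients of $\hat r$ and $\hat J$. It is therefore obtained in a number of operations that depends only on $p$ and the degree.

\subsection{Algorithm}

\textbf{Algorithm 1.} The parameters are an accuracy $\eta$, an integer $m\ge2$ and a constant $C_*$.
\begin{enumerate}
\item Draw $V$ as in Section \ref{sec:reduction}.
\item Split $\cQ$ into $\lceil\eta^{-1/m}\rceil^p$ equal cubes. In each, take the tensor grid with $m$ equally spaced nodes per direction, endpoints included.
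\item For each node $a$, start from $\gamma_0=\cL a$ and perform $k_*=\lceil\log_2(2R/\eta)\rceil$ iterations
\[
\gamma_{k+1}=\cL a+(I-\Pi)\hat\Psi(\gamma_k).
\]
Record $\gamma_{k_*}$, the vector $a-\cR\hat\Psi(\gamma_{k_*})$, and the value of \eqref{eq:J} at $\gamma_{k_*}$ computed with $\hat U$ and a Riemann sum on the fine grid.
\item Interpolate these three records in each cube by tensor Lagrange polynomials. This defines continuous maps $\hat\Gamma,\hat r,\hat J$ on $\cQ$. Set
\[
\hat A=\{a\in\cQ:|\hat r(a)|\le C_*\eta\},\qquad\hat\cS=\hat\Gamma(\hat A).
\]
\item Using \eqref{eq:test} in every cube, find by bisection a level $s\in[\min_{\hat A}\hat J,\min_{\hat A}\hat J+\eta]$. Take a cube that meets $\hat A\cap\{\hat J\le s\}$ and halve its sides repeatedly, each time keeping a box that meets this set, until the diameter is at most $\eta$. Let $\hat a$ be the centre of the last box.
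\item Return $\hat\gamma=\hat\Gamma(\hat a)$, the number $\hat J(\hat a)$ and the description of $\hat\cS$.
\end{enumerate}

\subsection{Convergence of Algorithm 1}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:main} hold and let $\delta\in(0,1)$. There are structural constants $m,C_*,C_1,C$ with the following property. For every $\eps\in(0,1)$, Algorithm 1 with $\eta=\eps/C_1$ uses at most $C\eps^{-\delta}$ decoupled solves and $CdK\eps^{-1-\delta}$ further operations. If \eqref{eq:contraction} holds, which has probability at least $19/20$, then:
\begin{itemize}
\item[(i)] $F(\hat\gamma)\le\eps$;
\item[(ii)] $J(\hat\gamma)\le\min_{\cS}J+\eps$ and $|\hat J(\hat a)-J(\hat\gamma)|\le\eps$;
\item[(iii)] every element of $\cS$ is within distance $\eps$ of $\hat\cS$, and $F\le\eps$ on $\hat\cS$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $m=\lceil2p_0/\delta\rceil$.

\emph{Accuracy at the nodes.} By \eqref{eq:contraction} and $\|I-\Pi\|\le2$,
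\[
\|\gamma_{k+1}-\Gamma(a)\|\le\tfrac12\|\gamma_k-\Gamma(a)\|+2\eta,\qquad\|\gamma_0-\Gamma(a)\|\le2R .
\]
Hence $\|\gamma_{k_*}-\Gamma(a)\|\le5\eta$. By \eqref{eq:Lambda} and \eqref{eq:Gamma}, the curve $\Gamma(a)$ is $C$-Lipschitz in time for $a\in\cQ$, which controls the Riemann sum. So the three records are within $C\eta$ of $\Xi(a):=(\Gamma(a),r(a),J(\Gamma(a)))$.

\emph{Interpolation.} The $m$-th derivative of $\Xi$ is bounded by a structural constant. On each cube, $\Xi$ therefore differs by at most $C\eta$ from its Taylor polynomial of degree $m-1$. Interpolation reproduces this polynomial, and its Lebesgue constant depends only on $m$ and $p$. Both facts hold for Banach-valued maps. Thus there is a structural $C_*$ such that
\begin{equation}\label{eq:surrogate}
\|\hat\Gamma-\Gamma\|+|\hat r-r|+|\hat J-J\circ\Gamma|\le C_*\eta\qquad\text{on }\cQ .
\end{equation}
This is the constant used in Step 4.

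\emph{The output.} By \eqref{eq:surrogate}, $\hat A$ contains all zeros of $r$ in $\cQ$. By Theorem \ref{th:reduction}, it is non-empty, each solution is within $C_*\eta$ of $\hat\cS$, and $\min_{\hat A}\hat J\le\min_\cS J+C_*\eta$. For $a\in\hat A$, \eqref{eq:exact} gives $F(\Gamma(a))\le|r(a)|\le2C_*\eta$. Since $F$ is Lipschitz, $F\le C\eta$ on $\hat\cS$.

The point $\hat a$ is within $\eta$ of some $a^*\in\hat A$ with $\hat J(a^*)\le\min_{\hat A}\hat J+\eta$. Both $\Gamma(\hat a)$ and $\hat\gamma$ are within $C\eta$ of $\Gamma(a^*)$. As $F$ and $J$ are Lipschitz, (i)--(iii) hold with $C\eta$ in place of $\eps$. We choose $C_1$ accordingly.

\emph{The count.} There are at most $C\eta^{-p/m}\le C\eta^{-\delta/2}$ nodes, and each needs $k_*+1$ solves. One update of a curve costs $CK/\eta$, and Step 1 costs $CdK$. The bisection starts from an interval of structural size, so Step 5 needs $C\eta^{-\delta/2}\log(2/\eta)$ tests \eqref{eq:test}. If the test fails in every cube at the top of that interval, which \eqref{eq:surrogate} excludes, the algorithm stops with an arbitrary output.
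\end{proof}

To state the total cost, set $L=R$ in case (Q), and in case (L) set
\begin{equation}\label{eq:L}
L=\sum_{i=0}^d\sup|\partial_{v_i}H|\le(d+1)R_1 .
\end{equation}
A quantity of this kind also appears in \cite{HJK}.

\begin{proposition}\label{prop:mc}
Let Assumption \ref{ass:main} hold and let $\delta,\eta,q\in(0,1)$. There is a randomized procedure that, for any input curve, performs a decoupled solve of accuracy $\eta$ with probability at least $1-q$. Its expected cost is at most $Cd^3K(\eta\sqrt q)^{-2-\delta}$, where $C$ depends only on $T$, $(R_m)$, $\delta$ and $L$.
\end{proposition}

The proof is in Appendix \ref{app:mc}.

\begin{theorem}\label{th:cost}
Let Assumption \ref{ass:main} hold and let $\delta,\eps\in(0,1)$. Algorithm 1 can be implemented so that conclusions (i)--(iii) of Theorem \ref{th:main} hold with probability at least $9/10$, at expected total cost at most
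\[
C\,d^3K\,\eps^{-2-\delta},
\]
where $C$ depends only on $T$, $(R_m)$, $\delta$ and $L$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:main} and Proposition \ref{prop:mc} with $\delta'=\delta/4$. Let $N_*=C\eps^{-\delta'}$ bound the number of solves, and run each with fresh randomness and $q=1/(20N_*)$. Conditionally on the past, each solve fails with probability at most $q$. So all solves succeed and \eqref{eq:contraction} holds with probability at least $9/10$. The cost bounds hold for all input curves, hence also after a failure. The resulting exponent of $1/\eps$ is $\delta'+(1+\delta'/2)(2+\delta')\le2+\delta$.
\end{proof}

\begin{remark}[Residual and distance]
The range of $\Psi$ is relatively compact by \eqref{eq:Lambda}. So every sequence with $F(\gamma_k)\to0$ has a subsequence converging to a point of $\cS$, and sets $\hat\cS$ satisfying (iii) converge to $\cS$ in Hausdorff distance as $\eps\to0$. If $I-D\Psi$ is invertible at every solution, the inverse function theorem gives the rate $O(\eps)$, with a constant depending on the equation. We claim no rate for this distance in general.
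\end{remark}

\section{Applications and lower bounds}\label{sec:appl}

In this section controls take values in a set $A\subset\R^d$ and have a running cost $\ell(t,x,\alpha)$. We assume either that $A=\R^d$ and $\ell=\frac12|\alpha|^2$, or that $A$ is compact and convex and $\ell$ is bounded, Borel, and continuous and $\nu$-strongly convex in $\alpha$ for some $\nu>0$. In the first case put $\nu=1$. Define
\[
H_0(t,x,z)=\min_{\alpha\in A}\{\alpha\cdot z+\ell(t,x,\alpha)\},
\]
and let $B(t,x,z)$ be the minimizer. The quadratic cost leads to case (Q). An example of case (L) is the unit ball with $\ell=-\sqrt{1-|\alpha|^2}$, for which $H_0=-\sqrt{1+|z|^2}$. We write $\gamma^\alpha(t)=\E[\varphi(X_t)]$ for the moment curve of a control.

\subsection{Non-monotone mean-field games}

A player who faces the curve $\gamma$ pays
\[
\cJ(\alpha;\gamma)=\E\Big[\int_0^T\big(\ell(t,X_t,\alpha_t)+f(t,X_t,\gamma(t))\big)\dd t+g(X_T,\gamma(T))\Big].
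\]
A control is an \emph{$\eps$-Nash equilibrium} if $\cJ(\alpha;\gamma^\alpha)\le\cJ(\alpha';\gamma^\alpha)+\eps$ for all controls $\alpha'$. Suppose that $H=H_0+f$, $B$, $g$ and $\varphi$ satisfy Assumption \ref{ass:main}. Taking expectations in \eqref{eq:ito} and using strong convexity, we get
\begin{equation}\label{eq:verif}
\cJ(\alpha;\gamma)-U(\gamma)=\E\int_0^T\big(\ell(t,X_t,\alpha_t)+\alpha_t\cdot z^\gamma-H_0(t,X_t,z^\gamma)\big)\dd t\ge\frac\nu2\,\E\int_0^T|\alpha_t-b^\gamma(t,X_t)|^2\dd t .
\end{equation}
The middle expression vanishes for the feedback control $b^\gamma$. So this feedback is optimal, its cost is $U(\gamma)$, and its moment curve is $\Psi(\gamma)$.

\begin{corollary}\label{cor:game}
In this setting, at the expected cost of Theorem \ref{th:cost} and with probability at least $9/10$, one obtains a curve $\hat\gamma$ whose optimal feedback $b^{\hat\gamma}$ is an $\eps$-Nash equilibrium. Its cost exceeds that of the cheapest exact equilibrium by at most $\eps$.
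\end{corollary}

\begin{proof}
For every control, $|\cJ(\alpha;\hat\gamma)-\cJ(\alpha;\Psi(\hat\gamma))|\le R_1(1+T)F(\hat\gamma)$. By \eqref{eq:verif}, the exact equilibria are the feedbacks $b^\gamma$ with $\gamma\in\cS$, and their costs are $U(\gamma)$. Apply Theorem \ref{th:cost} with $J=U$ and accuracy $\eps/C$.
\end{proof}

The feedback itself can be evaluated at any point by Lemma \ref{lem:mlp}.

\subsection{Non-convex mean-field control}

Let $\|g_0\|_{BL}\le R$, and let $\Phi_0,\Phi_1:\R^K\to\R$ be smooth, with $m$-th derivatives bounded by $R_m$ for all $m\ge0$. They need not be convex. Put
\[
I(\alpha)=\E\Big[\int_0^T\ell(t,X_t,\alpha_t)\dd t+g_0(X_T)\Big],\qquad
\Phi(\gamma)=\int_0^T\Phi_0(\gamma(t))\dd t+\Phi_1(\gamma(T)),
\]
and consider the value $\cV=\inf_\alpha\{I(\alpha)+\Phi(\gamma^\alpha)\}$.

\begin{theorem}\label{th:control}
Suppose that $\varphi$ satisfies Assumption \ref{ass:main}(i) and that $(H_0,B)$ satisfies Assumption \ref{ass:main}(iii). At expected cost $Cd^3K\eps^{-2-\delta}$, with $C$ as in Theorem \ref{th:cost}, and with probability at least $9/10$, one obtains a number $\hat\cV$ with $|\hat\cV-\cV|\le\eps$ and a curve $\hat\gamma$ whose feedback $b^{\hat\gamma}$ has cost at most $\cV+\eps$. The feedback refers to the data \eqref{eq:linearized} below.
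\end{theorem}

\begin{proof}
Take
\begin{equation}\label{eq:linearized}
f(t,x,c)=\nabla\Phi_0(c)\cdot\varphi(x),\qquad g(x,c)=g_0(x)+\nabla\Phi_1(c)\cdot\varphi(x),
\end{equation}
and $j_i(c)=\Phi_i(c)-\nabla\Phi_i(c)\cdot c$, cut off smoothly outside $\{|c|\le R+1\}$. After enlarging the constants $R_m$, the hypotheses of Theorem \ref{th:cost} hold. For $\|\gamma\|\le R+1$ we have
\[
\cJ(\alpha;\gamma)=I(\alpha)+D\Phi(\gamma)\gamma^\alpha,\qquad J(\gamma)=U(\gamma)+\Phi(\gamma)-D\Phi(\gamma)\gamma .
\]
The cost of the feedback $b^\gamma$ in the control problem is $U(\gamma)+\Phi(\Psi(\gamma))-D\Phi(\gamma)\Psi(\gamma)$. It is at least $\cV$, and it differs from $J(\gamma)$ by at most $CF(\gamma)$. By conclusions (i) and (ii) at accuracy $\eps/C$, the result follows with $\hat\cV=\hat J(\hat a)$ once we show that $\min_\cS J\le\cV$.

Let $(\alpha^k)$ be a minimizing sequence, with states $X^k$. The energies $\E\int|\alpha^k_t|^2\dd t$ are bounded, so the curves $\gamma^{\alpha^k}$ are equicontinuous by It\^o's formula. Along a subsequence, $\gamma^{\alpha^k}\to\gamma^*$ in $\cC$ and $I(\alpha^k)\to I^*=\cV-\Phi(\gamma^*)$.

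Let $\alpha^*$ be the feedback $b^{\gamma^*}$. Tossing an independent coin at time $0$, play $\alpha^*$ with probability $s$ and $\alpha^k$ otherwise. This is again a control, and letting $k\to\infty$ gives
\[
I^*+\Phi(\gamma^*)\le(1-s)I^*+sI(\alpha^*)+\Phi\big((1-s)\gamma^*+s\Psi(\gamma^*)\big).
\]
Differentiating at $s=0$, we find
\[
\lim_k\cJ(\alpha^k;\gamma^*)=I^*+D\Phi(\gamma^*)\gamma^*\le I(\alpha^*)+D\Phi(\gamma^*)\Psi(\gamma^*)=U(\gamma^*).
\]
By \eqref{eq:verif}, equality holds, and $\E\int|\alpha_t^k-b^{\gamma^*}(t,X^k_t)|^2\dd t\to0$. By Girsanov's theorem, half of this quantity bounds the relative entropy of the law of $X^k$ with respect to the law of the SDE with drift $b^{\gamma^*}$. Pinsker's inequality then gives $\gamma^{\alpha^k}\to\Psi(\gamma^*)$. Hence $\gamma^*\in\cS$, and $J(\gamma^*)=I^*+\Phi(\gamma^*)=\cV$.
\end{proof}

\subsection{Convolution-type games}

Because the cost is only linear in $K$, we can let $K$ grow with the accuracy. We use random Fourier features \cite{RR}, which were applied to mean-field control in \cite{CDLL}. Let
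\[
k(x)=\int\cos(\omega\cdot x+\vartheta)\,\varpi(\dd\omega,\dd\vartheta),\qquad\int|\omega|^4\dd\varpi\le R,
\]
where $\varpi$ is a probability measure on $\R^d\times\R$ that can be sampled at cost $O(d)$. The kernel need not be even or positive definite. One example, with $R=3$ in every dimension, is $k(x)=e^{-|x|^2/(2d)}$. For $d=1$ this is the kernel of \cite[Section 4.3]{AAPR}.

\begin{corollary}\label{cor:conv}
Consider the game with running cost $\frac12|\alpha|^2+f_0(t,x,(k*\mu_t)(x))$ and terminal cost $g_0(x)$, where $\mu_t$ is the law of the population. Suppose that $\|g_0\|_{BL}\le R$ and that the $m$-th derivative of $f_0$ in its last argument is bounded by $R_m$ for all $m\ge0$. With probability at least $4/5$, one obtains a separable game and a curve $\hat\gamma$ whose feedback $b^{\hat\gamma}$ is an $\eps$-Nash equilibrium of the original game. The expected cost is at most $Cd^3\eps^{-4-\delta}$, with $C$ structural.
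\end{corollary}

\begin{proof}
Draw $N=\lceil\eps^{-2}\rceil$ samples from $\varpi$ and put $k_N(x)=N^{-1}\sum_j\cos(\omega_j\cdot x+\vartheta_j)$. Then $k_N(x-y)=\phi(x)\cdot\varphi(y)$, where
\[
\varphi(y)=N^{-1/2}\big(\cos(\omega_j\cdot y),\sin(\omega_j\cdot y)\big)_{j\le N}\in\R^{2N}
\]
and $\phi$ is defined likewise with the phases $\vartheta_j$ added. Both are unit vectors. Let $\bar X'$ be an independent copy of $\bar X$. By Markov's inequality, with probability at least $9/10$ the sample satisfies
\[
\frac1N\sum_j|\omega_j|^4\le20R,\qquad\int_0^T\E\big|(k_N-k)(\bar X_t-\bar X'_t)\big|^2\dd t\le\frac{20T}N .
\]
We stop if the first bound fails. Otherwise the game with $f(t,x,c)=f_0(t,x,\phi(x)\cdot c)$ satisfies Assumption \ref{ass:main} with structural bounds, and we apply Corollary \ref{cor:game} with $K=2N$.

Let $\mu$ be the flow of laws generated by $b^{\hat\gamma}$. The best response to $\mu$ in the original game is a feedback bounded by $C$, by Proposition \ref{prop:frozen} and \eqref{eq:verif} for a cost that does not depend on $c$. Every feedback bounded by $C$ has $\|\mathcal E(b)\|_{L^2}\le C$. By the Cauchy-Schwarz inequality, its costs against $\mu$ in the two games differ by at most $CN^{-1/2}$. Hence $b^{\hat\gamma}$ is a $C\eps$-Nash equilibrium of the original game, and we rescale $\eps$.
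\end{proof}

\subsection{Lower bounds}

Here an algorithm is randomized, sees the law of $\xi$ through samples and the coefficients through point evaluations, and must succeed with probability at least $9/10$. Part (ii) adapts the standard hidden-bump argument \cite{Novak}.

\begin{proposition}\label{prop:lower}
\begin{itemize}
\item[(i)] Already for $d=K=T=1$, achieving $F(\hat\gamma)\le\eps$ or $|\hat\cV-\cV|\le\eps$ requires an expected number of samples of order at least $\eps^{-2}$ in the worst case.
\item[(ii)] Let $K\ge1$, $N\ge2$ and $m\ge0$ be integers. There is a family of control problems with quadratic cost, $d=K$ and $T=1$, which differ only in $\Phi_1$ and satisfy
\[
|\varphi|,|\nabla\varphi|,|\Delta\varphi|\le\sqrt K,\qquad|D^k\Phi_1|\le C_k(K+N^{k-m})\quad(k\ge0),
\]
with $C_k$ depending only on $k$. Any algorithm that computes $\cV$ within $N^{-m}/3$ on this family makes, on some member, at least $\frac45N^K$ evaluations of $\Phi_1$ or its derivatives in expectation.
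\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\xi$ take two values. Both $\Psi(\gamma)(0)=\E[\varphi(\xi)]$ and, when $\Phi=0$, the value $\cV=\E[u(0,\xi)]$ are affine functions of the probability of the first value. They are non-constant for $\varphi=g_0=\sin$ and a suitable choice of the two points. The claim is then the classical bound for estimating a Bernoulli parameter.

(ii) Take $\xi=0$, $g_0=\Phi_0=0$ and $\varphi(x)=(\sin x_i)_{i\le K}$. Let $\kappa^*\ge0$ be the Legendre transform of the function $\kappa$ in Example \ref{ex:bad}. It is smooth on $(-1,1)$. For the terminal cost $-\theta\cdot\varphi$, with $\theta\in\R^K$, the optimal cost is $-\sum_i\kappa(\theta_i)$ and the optimal terminal moments are $\kappa'(\theta_i)$. Therefore
\[
I(\alpha)\ge\sum_i\kappa^*(\gamma_i^\alpha(1))
\]
for all controls, and every point of $(-1,1)^K$ is reached with equality.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Put
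\[
\Phi_1(c)=-\sum_i(\chi\kappa^*)(c_i)-\beta(c).
\]
If $\beta=0$, then $\cV=0$. The other members have $\beta(c)=N^{-m}\chi(9N^2|c-c^*|^2)$, where $c^*$ is the centre of one of the $N^K$ cubes of side $1/N$ that tile $[-\frac12,\frac12]^K$. For them $\cV\le-N^{-m}$.

Run the algorithm with the same randomness on $\beta=0$ and on one bump. The outputs agree unless the first run queries the support of that bump, and no output is correct for both. So this query occurs with probability at least $4/5$. The supports are disjoint, and we sum over them.
\end{proof}

With $N=2$ and $m=0$, part (ii) shows that the constant in Theorem \ref{th:control} must grow at least exponentially with the bounds on the data. With $K$ fixed and $N\to\infty$, it shows that bounds on only $m$ derivatives allow no exponent better than $K/m$. Some assumption of high smoothness in the moment variable is thus necessary. We do not treat degenerate, controlled or common noise.

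\appendix

\section{Estimates for the decoupled problem}\label{app:frozen}

\begin{lemma}[Uniform contraction principle]\label{lem:ucp}
Let $\mathcal T:E_1\times E_2\to E_2$ be a smooth map of Banach spaces such that each $\mathcal T(a,\cdot)$ is $\frac12$-Lipschitz. Then its fixed point $x(a)$ is smooth in $a$. The derivatives of $x$ of orders $1,\dots,m$ at $a$ are bounded in terms of $m$ and the norms of the derivatives of $\mathcal T$ of orders $1,\dots,m$ at $(a,x(a))$.
\end{lemma}

\begin{proof}
We have $\|(I-\partial_x\mathcal T)^{-1}\|\le2$, so the implicit function theorem applies. Differentiating $x=\mathcal T(a,x)$ $m$ times expresses $(I-\partial_x\mathcal T)D^mx$ through derivatives of $\mathcal T$ and lower derivatives of $x$. The bounds follow by induction.
\end{proof}

For a unit vector $w$ we have $w\cdot\nabla P_th(x)=t^{-1}\E[h(x+W_t)\,w\cdot W_t]$. Hence, in every dimension,
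\begin{equation}\label{eq:heat}
|D_th|\le(1+t^{-1/2})\sup|h|,\qquad|D_tg|\le\|g\|_{BL}.
\end{equation}

\begin{lemma}\label{lem:ito}
Let $g\in BL$, let $h$ be bounded and Borel, and put $(u,z)(t,\cdot)=D_{T-t}g+\int_t^TD_{s-t}h(s,\cdot)\,\dd s$. If $\dd X_s=\alpha_s\dd s+\dd W_s$ on $[t,T]$ with $\E\int_t^T|\alpha_s|^2\dd s<\infty$, then
\[
u(t,X_t)=g(X_T)+\int_t^Th(s,X_s)\,\dd s-\int_t^Tz(s,X_s)\cdot\dd X_s\qquad\text{a.s.}
\]
\end{lemma}

\begin{proof}
If $h$ is smooth with bounded derivatives, this is It\^o's formula, since $u$ is $C^{1,2}$ before $T$, is continuous up to $T$ and has bounded gradient. If $h_k\to h$ boundedly and pointwise, then so do the corresponding $(u_k,z_k)$, and each term converges in probability. The monotone class theorem concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frozen}]
\emph{Backward equation, case (L).} In the space of bounded Borel maps $v:[0,T)\times\R^d\to\R^{1+d}$, consider
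\begin{equation}\label{eq:mild}
v(t,\cdot)=D_{T-t}g(\cdot,\gamma(T))+\int_t^TD_{s-t}H\big(s,\cdot,\gamma(s),v(s,\cdot)\big)\dd s .
\end{equation}
Use the norm $\sup e^{-\lambda(T-t)}|v(t,x)|$, with $\lambda$ so large that $R_1\int_0^T(1+s^{-1/2})e^{-\lambda s}\dd s\le\frac12$. By \eqref{eq:heat}, the right-hand side is a $\frac12$-contraction in $v$, and it is bounded by $C$ at $v=0$. Its fixed point $v^\gamma$ thus satisfies $|v^\gamma|\le C$, and Lemma \ref{lem:ito} gives \eqref{eq:ito}.

Taylor's formula, applied pointwise in $(t,x)$, shows that the right-hand side of \eqref{eq:mild} is smooth in $(\gamma,v)$ with structural bounds on its derivatives. By Lemma \ref{lem:ucp}, the same holds for $\gamma\mapsto v^\gamma$ in the supremum norm, and hence for $\gamma\mapsto b^\gamma$.

\emph{Backward equation, case (Q).} Solve \eqref{eq:mild} with $e^{-g}$ in place of $g$ and $-f(t,x,c)\,y$ in place of $H$. The previous argument applies, because $BL$ is a Banach algebra, the new driver is $R$-Lipschitz in $v$, and its derivatives are bounded for bounded $v$. Call the solution $(\psi,\nabla\psi)$. Lemma \ref{lem:ito} gives
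\[
\dd\psi(t,X_t)=f\psi\,\dd t+\nabla\psi\cdot\dd X_t .
\]
With $\alpha=0$ this yields the Feynman-Kac formula, and so $e^{-R(1+T)}\le\psi\le e^{R(1+T)}$. Set $v^\gamma=(-\log\psi,-\nabla\psi/\psi)$. It\^o's formula for the logarithm gives \eqref{eq:ito}, and the bounds on $v^\gamma$, $b^\gamma$ and their derivatives in $\gamma$ follow by composition.

\emph{Forward equation.} Expand $\mathcal E(b)=\sum_{k\ge0}I_k(b,\dots,b)$ into iterated It\^o integrals. Each $I_k$ is multilinear, and It\^o's isometry gives
\[
\|I_k(b_1,\dots,b_k)\|_{L^2}\le(T^k/k!)^{1/2}\prod_i\sup|b_i| .
\]
So $b\mapsto\mathcal E(b)\in L^2$ is an entire power series, whose derivatives on bounded sets have bounds independent of $d$. Thus $\gamma\mapsto\rho^\gamma$ is smooth with structural bounds. The maps $\Psi$ and $U$ are bounded linear functions of $\rho^\gamma$ and $v^\gamma$. Finally, It\^o's formula gives
\begin{equation}\label{eq:dPsi}
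\Psi(\gamma)(t)=\E[\varphi(\xi)]+\int_0^t\E\Big[\Big(\tfrac12\Delta\varphi(\bar X_s)+\nabla\varphi(\bar X_s)\,b^\gamma(s,\bar X_s)\Big)\rho^\gamma\Big]\dd s .
\end{equation}
The integrand is bounded and Lipschitz in $\gamma$, uniformly in $s$, with structural constants. This proves \eqref{eq:Lambda}.
\end{proof}

\section{Proof of Proposition \ref{prop:mc}}\label{app:mc}

In this appendix $\gamma$ is fixed, and $C$ may also depend on $L$. Functions of time are extended by zero from time $T$ on. Let $S$ be $T$ times the square of a uniform variable on $(0,1)$, so that $S$ has density $(4Ts)^{-1/2}$ on $(0,T)$. Let $G$ be an independent standard Gaussian vector in $\R^d$, and put
\[
\varsigma=2\sqrt T\,(\sqrt S,G)\in\R^{1+d},\qquad(t',x')=(t+S,\,x+\sqrt S\,G).
\]
Then, for every bounded Borel $h$,
\begin{equation}\label{eq:weights}
\int_t^TD_{s-t}h(s,\cdot)(x)\,\dd s=\E[\varsigma\,h(t',x')].
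\end{equation}

\subsection{The backward equation}

\begin{lemma}\label{lem:mlp}
For $\delta\in(0,1)$, $\tau\in(0,1]$ and any $(t,x)$, the vector $(u^\gamma,b^\gamma)(t,x)$ can be estimated with root mean square error at most $\tau$ at cost $Cd^3K\tau^{-2-\delta}$.
\end{lemma}

\begin{proof}
Write \eqref{eq:mild}, or its linear replacement in case (Q), as $v=D_{T-t}\tilde g+\int_t^TD_{s-t}h(s,\cdot,v)\,\dd s$. In both cases $\|\tilde g\|_{BL}$, $|h(\cdot,\cdot,0)|$ and $|v|$ are at most $C$, and
\[
|h(t,x,v)-h(t,x,v')|\le\sum_iL_i|v_i-v_i'|\qquad\text{with }\sum_iL_i\le L .
\]
With $\sigma=\sqrt{T-t}$ and an independent copy $G'$ of $G$, the vector
\[
\hat g=\Big(\tilde g(x+\sigma G),\ \sigma^{-1}\big(\tilde g(x+\sigma G)-\tilde g(x+\sigma G')\big)G\Big)
\]
has mean $D_{T-t}\tilde g(x)$. By Gaussian concentration, the difference in it has fourth moment at most $C\sigma^4$. So each coordinate of $\hat g$ has second moment at most $C$.

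Fix an integer $M>4$ with $3M\le(\sqrt M/2)^{2+\delta}$. Let $\mathrm{Av}_N$ denote the average of $N$ independent copies. Define $V_0=0$ and, with fresh randomness in every recursive call,
\[
V_k(t,x)=\mathrm{Av}_{M^k}\big[\hat g+\varsigma\,h(t',x',0)\big]+\sum_{l=1}^{k-1}\mathrm{Av}_{M^{k-l}}\Big[\varsigma\Big(h\big(t',x',V_l(t',x')\big)-h\big(t',x',V_{l-1}(t',x')\big)\Big)\Big].
\]
The means telescope, so $\E V_k(t,x)=D_{T-t}\tilde g(x)+\E[\varsigma\,h(t',x',V_{k-1}(t',x'))]$. Put
\[
\epsilon_k=\sup_{t,x,i}e^{-\lambda(T-t)}\|V_{k,i}(t,x)-v_i(t,x)\|_{L^2},\qquad
\zeta=L\max_i\E[\varsigma_i^2e^{-2\lambda S}]^{1/2}.
\]
Since $\zeta^2\le4T(1+T)L^2\,\E[e^{-2\lambda S}]$, we can choose $\lambda$, depending only on $T,L,M$, with $2\zeta\sqrt M\le1$. Conditioning on $(S,G)$ gives
\[
\big\|\varsigma_i\big(h(t',x',V_l(t',x'))-h(t',x',v(t',x'))\big)\big\|_{L^2}\le\zeta\,e^{\lambda(T-t)}\epsilon_l .
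\]
We bound the bias by this estimate and \eqref{eq:weights}, and add the standard deviations of the averages. For a constant $C_0\ge\epsilon_0$, this yields
\[
\epsilon_k\le\zeta\epsilon_{k-1}+C_0M^{-k/2}+\zeta\sum_{l=1}^{k-1}M^{-(k-l)/2}(\epsilon_l+\epsilon_{l-1}).
\]
The numbers $y_k=M^{k/2}\epsilon_k$ therefore satisfy $y_k\le C_0+\sum_{l<k}y_l$, so $y_k\le C_02^k$. Thus the Euclidean root mean square error of $V_k$ is at most $C\sqrt d\,(2/\sqrt M)^k$.

The cost $c_k$ of $V_k$, in units of $dK$, satisfies $c_k\le CM^k+\sum_{l=1}^{k-1}M^{k-l}(C+c_l+c_{l-1})$. By induction $c_k\le C(3M)^k$. By the choice of $M$, error $\tau$ is reached at cost $CdK(\sqrt d/\tau)^{2+\delta}\le Cd^3K\tau^{-2-\delta}$.

In case (L), $(u^\gamma,b^\gamma)$ is a $C$-Lipschitz function of $v$. In case (Q), first project the estimates of $\psi$ and $\nabla\psi$ onto the interval and the ball in which these are known to lie. The transformation to $(u^\gamma,b^\gamma)$ is $C$-Lipschitz there.
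\end{proof}

\begin{lemma}\label{lem:random}
For $\delta,\tau\in(0,1)$ and any $(t,x)$, one can sample a vector $(\hat u,\hat b)(t,x)$ with second moment at most $C$, at expected cost $Cd^3K\tau^{-2\delta}$. Its mean $(\bar u,\bar b)(t,x)$ is within $\tau$ of $(u^\gamma,b^\gamma)(t,x)$.
\end{lemma}

\begin{proof}
Let $w_l$ be the estimator of Lemma \ref{lem:mlp} with error $2^{-l}$, and let $l_*=\lceil\log_2(1/\tau)\rceil$. Draw $l\in\{1,\dots,l_*\}$ with probabilities $q_l$ proportional to $2^{-(2-\delta)l}$, and return $w_0+(w_l-w_{l-1})/q_l$. The mean is $\E w_{l_*}$. The second moment is at most $C+C\sum_l4^{-l}/q_l\le C$. The expected cost is at most $Cd^3K\sum_lq_l2^{(2+\delta)l}\le Cd^3K\tau^{-2\delta}$.
\end{proof}

\subsection{The forward equation}

Fix $\tau\in(0,1)$, and let $X$ solve the SDE with the bounded Borel drift $\bar b$ of Lemma \ref{lem:random}. Put $\bar\Psi(t)=\E[\varphi(X_t)]$. Since $b\mapsto\mathcal E(b)$ is Lipschitz on bounded sets, $\|\bar\Psi-\Psi(\gamma)\|\le C\tau$.

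\emph{An unbiased curve.} Take independent copies $(S_k,G_k)$ of $(S,G)$, and define
\[
(s_0,x_0)=(0,\xi),\qquad(s_k,x_k)=(s_{k-1}+S_k,\ x_{k-1}+\sqrt{S_k}\,G_k).
\]
Let $\hat b_k$ be a fresh sample of $\hat b(s_k,x_k)$, equal to zero if $s_k\ge T$. Define the weights
\[
\pi_1=2\sqrt{TS_1},\qquad\pi_{k+1}=2\sqrt T\,\pi_k\,\hat b_k\cdot G_{k+1}.
\]
We claim that, for every bounded Borel $h$,
\begin{equation}\label{eq:series}
\E\int_0^Th(s,X_s)\,\dd s=\sum_{k\ge1}\E[\pi_kh(s_k,x_k)].
\end{equation}
Let $\mathcal Ah(t,x)=\bar b(t,x)\cdot\int_t^T\nabla P_{s-t}h(s,\cdot)(x)\,\dd s$. Lemma \ref{lem:ito} with $g=0$, together with \eqref{eq:weights}, gives
\[
\E\int_0^Th(s,X_s)\,\dd s=\E[\pi_1h(s_1,x_1)]+\E\int_0^T\mathcal Ah(s,X_s)\,\dd s .
\]
By \eqref{eq:weights} again, $\E[\pi_k\,\mathcal Ah(s_k,x_k)]=\E[\pi_{k+1}h(s_{k+1},x_{k+1})]$. The operator $\mathcal A$ is a contraction in a weighted supremum norm, as in Appendix \ref{app:frozen}, so $\mathcal A^kh\to0$ uniformly. Iterating proves \eqref{eq:series}.

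Choose $\lambda$ such that $4T\,\E[e^{-2\lambda S}]\sup\E|\hat b|^2\le\frac14$. Conditioning successively gives $\E[\pi_k^2e^{-2\lambda s_k}]\le C4^{-k}$. Hence the vectors
\[
A_k=\mathbf 1_{\{s_k<T\}}\,\pi_k\Big(\tfrac12\Delta\varphi(x_k)+\nabla\varphi(x_k)\,\hat b_k\Big)
\]
satisfy $\|A_k\|_{L^2}\le C2^{-k}$. By It\^o's formula, as in \eqref{eq:dPsi}, and by \eqref{eq:series}, the step function
\[
\Upsilon(t)=\varphi(\xi)+\sum_{k\ge1}A_k\mathbf 1_{\{s_k\le t\}}
\]
has mean $\bar\Psi(t)$. The expected number of indices with $s_k<T$ is at most $\sum_ke^T(\E[e^{-S}])^k\le C$. So one sample of $\Upsilon$ has expected cost at most $Cd^3K\tau^{-2\delta}$.

\emph{Averaging.} Take $N=\lceil\tau^{-2}\rceil$ independent copies, indexed by $j$. Fix $k$ and introduce independent random signs $\sigma_j$. By symmetrization,
\[
\E\sup_t\Big|\frac1N\sum_j\big(A_k^j\mathbf 1_{\{s_k^j\le t\}}-\E[A_k\mathbf 1_{\{s_k\le t\}}]\big)\Big|^2
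\le4\,\E\sup_t\Big|\frac1N\sum_j\sigma_jA_k^j\mathbf 1_{\{s^j_k\le t\}}\Big|^2\le\frac{16}N\,\E|A_k|^2 .
\]
For the last step, condition on the sample, order the times $s_k^j$ and apply Doob's inequality to the partial sums. Summing over $k$ by Minkowski's inequality, we see that the average $\Upsilon_N$ of the copies satisfies
\[
\E\sup_t|\Upsilon_N(t)-\Psi(\gamma)(t)|^2\le C\tau^2 .
\]
Likewise, the average $\hat U(\gamma)$ of $N$ independent copies of $\hat u(0,\xi)$ has mean square error at most $C\tau^2$.

Let $\hat\Psi(\gamma)$ be the piecewise linear interpolant of $\Upsilon_N$ on the fine grid. It is obtained by adding each jump to its grid cell and forming cumulative sums, at an extra expected cost $CK(N+1/\eta)$. By \eqref{eq:Lambda} and the choice of $n$, interpolation changes $\Psi(\gamma)$ by at most $\eta/4$. Hence
\[
\|\hat\Psi(\gamma)-\Psi(\gamma)\|\le\sup_t|\Upsilon_N(t)-\Psi(\gamma)(t)|+\eta/4 .
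\]
With $\tau=\eta\sqrt q/C$, Chebyshev's inequality shows that the solve has accuracy $\eta$ with probability at least $1-q$. The expected cost is at most $Cd^3K\tau^{-2-2\delta}$. Replacing $\delta$ by $\delta/2$ completes the proof. \qed

\end{document}
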